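# Singular DP-reduction is as hard as transitive closure, already for deficiency three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular DP-reduction eliminates variables which occur only once in one of their signs. Kullmann and Clewer ask whether its cubic time-bound can be improved, on minimally unsatisfiable clause-sets (MUs) or, in a checked version, on arbitrary clause-sets. We show that on MUs the problem is equivalent to transitive closure. Measured in the numbers of variables and clauses, it costs the same as Boolean matrix multiplication, up to logarithmic factors. The hardness holds for every fixed deficiency $k\ge3$, while MUs of deficiency at most two are reduced in near-linear time.

The checked version (with a small correction to one of its tests) is computed in expected matrix multiplication time, and also in expected time near-quadratic in the input length. The latter bound is optimal up to logarithmic factors. Even deciding whether the checks fail needs essentially quadratic time, assuming the strong exponential time hypothesis for unbounded clause-length.

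Finally we consider minimally unsatisfiable subsets of 2-CNFs. Those with two unit-clauses, or with at least one, are found in linear time. Detecting those with exactly one is at least as hard as detecting triangles or cycles of any fixed length.

## 1 Introduction

A variable is *singular* if one of its two literals occurs exactly once. Eliminating it by resolution preserves minimal unsatisfiability. It also preserves the *deficiency* of an MU, the number of clauses minus the number of variables. The classification of MUs therefore starts by reducing to a nonsingular *normal form*; see [7] for deficiency one and [11] for deficiency two. A systematic study is [13], which investigates when the normal form is unique.

The question of running time was raised by Kullmann and Clewer [12]. They add tests to the reduction, so that it can be applied to arbitrary clause-sets. [12, Theorem 4.4] gives linear time when clause-lengths and literal degrees stay bounded throughout, and this yields linear-time recognition of minimally unsatisfiable 2-CNFs. In general the clauses grow, and the bound is $O(n^2c)$ for $n$ variables and $c$ clauses. [12, Question 4.3] asks for an improvement, or for a lower bound from the strong exponential time hypothesis (SETH). We know of no later work on this question.

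Refutations of SETH for fixed clause-length have since been announced, while the version for unbounded clause-length remains open (see [14]). Our main result needs no hypothesis, since it consists of reductions in both directions.

The closest earlier lower bounds concern other procedures. [10] derives a quadratic lower bound for failed literals from SETH. [16] shows that computing the fill-in of vertex elimination in digraphs is at least as hard as testing transitivity. In our setting the instances must be minimally unsatisfiable, of fixed deficiency, and hard for every choice of reduction steps.

Writing $\ell$ for the input length and $\omega$ for the matrix multiplication exponent, we obtain the following.

1. Section 4 describes the result of the reduction, and its failure, by reachability in a digraph on the clauses.
2. Section 5 gives the lower bounds. Theorem 5.2 reduces transitive closure in linear time to computing the normal form of an MU of any fixed deficiency $k\ge3$. Corollary 5.3 gives unconditional bounds. Theorem 5.5 shows that the verdict of the checks needs time $\ell^{2-o(1)}$, assuming SETH for unbounded clause-length.
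3. Section 6 gives the upper bounds. Theorem 6.2 is the converse of Theorem 5.2, and Corollary 6.3 gives time $\tilde O(\ell)$ for MUs of deficiency at most two. Theorem 6.4 computes the checked reduction of Definition 3.1 in expected time $\tilde O(c\,n^{\omega-1+\varepsilon})$, and also in expected time $\tilde O(c\ell)$.
4. Section 7 turns to minimally unsatisfiable subsets (MUSs) of 2-CNFs. Theorem 7.1 makes two of the three bounds in [12, Corollaries 6.3, 6.7] linear, and identifies the obstacle for the third.

## 2 Preliminaries

We use the word-RAM model, with variables numbered consecutively. The notation $\tilde O$ hides powers of the logarithm of the input length, and $\varepsilon>0$ is an arbitrary constant.

### 2.1 Clause-sets

A clause is a finite set of literals without a *clash* $y,\overline y$, and a clause-set $F$ is a finite set of clauses. We write $n,c,\ell$ for its numbers of variables, clauses and literal occurrences, and $\delta:=c-n$. The *literals of $F$* are both literals of each occurring variable. The *degree* of a literal is the number of clauses containing it, and $F$ is *nonsingular* if no literal has degree one.

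An MU is an unsatisfiable clause-set all of whose proper subsets are satisfiable. In an MU every literal has positive degree, and no clause contains another.

For $N\ge2$, with indices modulo $N$, let
$$\mathcal F_N:=\big\{\{z_1,\dots,z_N\},\{\overline{z_1},\dots,\overline{z_N}\}\big\}\cup\big\{\{\overline{z_v},z_{v+1}\}:1\le v\le N\big\}.$$
We use the following facts.

- The only nonsingular MU of deficiency one consists of the empty clause [7].
- Up to isomorphism, the nonsingular MUs of deficiency two are the $\mathcal F_N$ [11].
- For $k\ge2$, the $2k$ binary clauses expressing $v_1\leftrightarrow v_2\leftrightarrow\dots\leftrightarrow v_k\leftrightarrow\overline{v_1}$ form a nonsingular MU $\mathcal B_k$ of deficiency $k$ (see [1]).

### 2.2 Digraphs, matrices and orthogonal vectors

Every vertex is reachable from itself. The *transitive closure* problem asks for the reachability matrix of a digraph, which we may assume to be acyclic. For $N$ vertices it is equivalent to multiplying Boolean $N\times N$ matrices [8].

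Integer $N\times N$ matrices with entries of logarithmic length can be multiplied in time $\tilde O(N^{\omega+\varepsilon})$. Here $\omega<2.372$ by [2], and the recent preprint [15] gives $\omega\le9/4$.

*CNF-SETH* says that for no $\varepsilon>0$ can satisfiability of arbitrary clause-sets be decided in (randomised) time $2^{(1-\varepsilon)n}\ell^{O(1)}$. In the *orthogonal vectors* problem we are given non-empty $A,B\subseteq\{0,1\}^t$, and ask for $a\in A$ and $b\in B$ with $\sum_ja_jb_j=0$. An algorithm with time $(|A|+|B|)^{2-\varepsilon}t^{O(1)}$ would refute CNF-SETH [17].

## 3 Review of checked singular DP-reduction

Consider a literal $x$ of degree one in $F$. The clause $C\ni x$ is the *main clause*, and the clauses containing $\overline x$ are the *side clauses*. Let $C^+:=C\cup\{\overline x\}$.

**Definition 3.1** (after [12, Definition 4.1]). The *step* for $x$ *fails* if

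- (i) there is no side clause, or
- (ii) some side clause clashes with $C$ in a second variable, or
- (iii) $D\setminus C^+=E\setminus C^+$ for some side clause $D$ and some $E\in F\setminus\{C,D\}$.

Otherwise it *succeeds*: $C$ is removed, and each side clause $D$ is replaced by the resolvent $(C\cup D)\setminus\{x,\overline x\}$. A *run* performs steps until one fails or the clause-set is nonsingular. Its *outcome* is FAIL or the final clause-set, respectively.

Condition (iii) combines Conditions (iii) and (iv) of [12], with one correction. As printed, (iv) compares $D\setminus C$ with $E\setminus C$ for $\overline x\notin E$. This equality never holds, since only the first set contains $\overline x$, so we disregard $\overline x$. A footnote in [12] describes (iv) as testing whether $E$ subsumes the resolvent, which would reject more often. Our lower bounds hold for that reading too, while Theorem 6.4 concerns Definition 3.1.

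After a successful step the resolvents differ from each other and from the remaining clauses. By [13, Lemma 9], if there is a side clause, then $F$ is an MU iff (ii) does not hold, the resolvents are distinct in this sense, and the result is an MU. We need two consequences.

- On an MU no step fails, and each step yields an MU of the same deficiency. Indeed, (iii) would give two equal resolvents, or a remaining clause contained in a resolvent. The outcomes are the *normal forms* of the MU.
- *Splitting* a clause $K_1\cup K_2$ of an MU into $K_1\cup\{\overline h\}$ and $K_2\cup\{h\}$, for a new variable $h$, yields an MU of the same deficiency.

To *compute the reduction* means to return the outcome of some run, which the algorithm may choose. In our hard instances all runs have the same outcome.

## 4 Reduction as reachability

**Definition 4.1.** A *pivot set* for $F$ is a set $X$ of literals of degree one, no two of them complementary or in the same clause. Let $M_x$ be the clause containing $x\in X$. The other clauses are *roots*, and the literals of $F$ outside $X\cup\overline X$ are *free*.

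The digraph $\Gamma$ has vertex set $F$, and an arc $C\to M_x$ whenever $\overline x\in C$. The *unfolding* $C^*$ is the set of free literals occurring in clauses reachable from $C$.

Roots have no incoming arcs. There are no loops, since clauses have no clash.

**Lemma 4.2.** *Let $X$ be a pivot set and $x\in X$. Suppose that a step for $x$ or $\overline x$ succeeds, with result $F'$. For $C\ne M_x$ let $C'$ be the resolvent of $C$ with $M_x$ if $\overline x\in C$, and $C':=C$ otherwise. Then:*

1. *$C\mapsto C'$ is a bijection onto $F'$, and $X\setminus\{x\}$ is a pivot set for $F'$, with clauses $M_z'$.*
2. *For $C,D\ne M_x$, there is a walk of positive length from $C$ to $D$ iff there is one from $C'$ to $D'$.*
3. *$(C')^*=C^*$.*

*Proof.* If both $x$ and $\overline x$ have degree one, then $F'$ does not depend on which was used. Success gives the bijection. No $z\in X\setminus\{x\}$ lies in $M_x$, so $z$ occurs only in $M_z'$.

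A literal other than $x,\overline x$ lies in $C'$ iff it lies in $C$, or it lies in $M_x$ and $C\to M_x$ is an arc. So the new digraph arises by deleting $M_x$ and joining its in-neighbours to its out-neighbours, while the free literals of $M_x$ pass to its in-neighbours. This gives Parts 2 and 3. ∎

For the lower bounds we need to control all runs. Call $X$ *rigid* if every free literal occurs in two clauses which are not reachable from a common clause. Two different roots always qualify.

**Lemma 4.3.** *If $X$ is rigid, then every run which does not fail eliminates exactly the variables of $X$, and has outcome $\{R^*:R\text{ a root}\}$.*

*Proof.* Free literals have degree at least two. So the run continues iff $X\neq\emptyset$, and the next step is for some $x\in X$ or its complement. By Lemma 4.2 and induction, it suffices to show that a successful step preserves rigidity.

Let $C_1,C_2$ be the two clauses for a free literal $y$. If neither is $M_x$, take $C_1',C_2'$. If $C_1=M_x$, choose a clause $D\ni\overline x$. Since $D\to C_1$ is an arc, $D$ and $C_2$ are not reachable from a common clause. As $y\in D'$, we can take $D',C_2'$. ∎

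For the upper bounds, call $F$ *prepared* if the complement of every literal of degree one has degree at least two. Choosing one literal of degree one from each clause which has one then gives a pivot set, which we call *full*. For MUs this choice, and the degree argument below, go back to [13, Subsections 5.1, 5.4]. We add a criterion for failure.

**Lemma 4.4.** *Let $F$ be prepared, with full pivot set $X$. Consider the conditions:*

- *(a) $\Gamma$ has a cycle;*
- *(b) $R^*$ has a clash for some root $R$;*
- *(c) there are $x\in X$ and roots $D\ne E$ such that $M_x$ is reachable from $D$ and $D^*\setminus M_x^*=E^*\setminus M_x^*$.*

*Then:*

1. *A successful step for $x\in X$ yields a prepared clause-set with full pivot set $X\setminus\{x\}$.*
2. *If one of (a)–(c) holds, then some run fails.*
3. *Otherwise the steps for $X$, in any order, form a run with outcome $\{R^*:R\text{ a root}\}$.*

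*Proof.* For Part 1, there are at least two side clauses. So afterwards every literal of $M_x\setminus\{x\}$ has degree at least two, while all other remaining literals keep their degree. A literal of degree one therefore had degree one before, and lay in some $M_z$ with $z\neq x$. Its complement still has degree at least two.

For Part 2 assume that no run fails, so that the steps for $X$ succeed in every order. A cycle has at least two vertices, and so by Lemma 4.2 some cycle would survive each step. The last digraph has no arcs, and thus (a) is false. Each $R^*$ is a clause of the last clause-set, and thus (b) is false.

If (c) holds, perform the step for $x$ last. Let $D_1,E_1,M_1$ be the images of $D,E,M_x$ just before it. By Lemma 4.2, $D_1$ is a side clause and $M_1^+=M_x^*\cup\{x,\overline x\}$. Hence
$$D_1\setminus M_1^+=D^*\setminus M_x^*=E^*\setminus M_x^*=E_1\setminus M_1^+,$$
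and the step fails, a contradiction.

For Part 3, by Lemma 4.2 a successful step keeps (a)–(c) false. By Part 1 and induction it thus suffices to show that the step for any $x\in X$ succeeds. Condition (i) is false since $F$ is prepared.

Suppose (ii) holds, with $y\in M_x\setminus\{x\}$ and $\overline y$ in a side clause $D$. Then $y\notin X$. If $\overline y\in X$, then $D\to M_x\to D$ is a cycle. So $y$ is free. Since $\Gamma$ is acyclic and every $M_z$ has an incoming arc, $D$ is reachable from a root $R$. Now $y,\overline y\in R^*$, which is (b).

Suppose (iii) holds, that is, $D\cup M_x^+=E\cup M_x^+$. Both $D$ and $E$ are roots, since a literal $z\in X\setminus\{x\}$ in one of them would appear on one side only. For a set $L$ of literals put
$$\Phi(L):=\{y\in L:y\text{ free}\}\cup\bigcup_{z\in X,\ \overline z\in L}M_z^*.$$
The map $\Phi$ respects unions, and we have $\Phi(C)=C^*$ for $C\in F$ and $\Phi(M_x^+)=M_x^*$. So $D^*\cup M_x^*=E^*\cup M_x^*$, which is (c). ∎

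## 5 Hardness of singular DP-reduction

### 5.1 Embedding digraphs into MUs

Let $G$ be an acyclic digraph on $\{1,\dots,N\}$, $N\ge2$, and let $H$ be a nonsingular MU. For each clause $K\in H$ let $S(K)$ be a set of vertices, and let $\rho(K)$ be the set of vertices reachable from $S(K)$. We require that every vertex lies in some $\rho(K)$.

With new variables $y_v,g_v$, the clause-set $F(G,H,S)$ consists of

- the set $P$ of the clauses $\{y_1,\dots,y_N\}$ and $\{\overline{y_v},y_{v+1}\}$ for $1\le v\le N$, with indices modulo $N$;
- for each vertex $v$, the clause $M_v:=\{g_v,\overline{y_v}\}\cup\{\overline{g_w}:v\to w\text{ an arc of }G\}$;
- for each $K\in H$, the clause $Q_K:=K\cup\{\overline{g_v}:v\in S(K)\}$.

The set $P$ forces all $y_v$ to be true. Unlike unit-clauses it protects them from elimination, and this costs only one unit of deficiency. See Appendix A for an example.

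**Theorem 5.1.** *$F(G,H,S)$ is an MU of deficiency $\delta(H)+1$. Its only normal form is*
$$P\cup\big\{K\cup\{\overline{y_w}:w\in\rho(K)\}:K\in H\big\}.$$

*Proof.* We have added $2N$ variables and $2N+1$ clauses to $H$, which gives the deficiency. A satisfying assignment would make all $y_v$ true. By induction from the sinks of $G$ it would make all $g_v$ true, and so it would satisfy $H$. Hence the clause-set is unsatisfiable.

If $Q_K$ is removed, set all $y_v,g_v$ true and satisfy $H\setminus\{K\}$. For the other clauses we first choose the $y$-values and a vertex $v$:

- If $M_v$ is removed, set all $y$-variables true.
- If $\{y_1,\dots,y_N\}$ is removed, set them all false, and take any $v$.
- If $\{\overline{y_{v-1}},y_v\}$ is removed, set only $y_{v-1}$ true.

The remaining clauses of $P$ are now satisfied, and $M_v$ is removed or satisfied. Set $g_u$ false iff $v$ is reachable from $u$. For $u\ne v$ the clause $M_u$ is satisfied, either by $g_u$, or by $\overline{g_w}$ for the next vertex $w$ on a path to $v$. Choose $K$ with $v\in\rho(K)$. Then $Q_K$ is satisfied, and a satisfying assignment of $H\setminus\{K\}$ handles the other $Q$-clauses. This proves minimality.

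The $g_v$ form a pivot set, whose roots are the clauses of $P$ and the $Q_K$. Every literal of $H$, and every $y_v$, occurs in two roots. The literal $\overline{y_v}$ occurs in $M_v$ and in a clause of $P$, which is isolated in $\Gamma$. So the pivot set is rigid, and Lemma 4.3 gives the normal form. ∎

**Theorem 5.2.**

1. *Fix $k\ge3$. From an acyclic digraph with $N\ge2$ vertices and $m$ arcs one can construct in time $O(N+m)$ an MU of deficiency $k$, with $O(N)$ variables and clauses, whose only normal form lists the transitive closure.*
2. *Let $2\le N\le p\le2^N$. From Boolean matrices of formats $p\times N$ and $N\times N$ one can construct in time $O(pN)$ an MU with $O(N)$ variables and $O(p)$ clauses, whose only normal form lists their product.*

*Proof.* For Part 1 with $k=3$ take $H=\mathcal F_N$. Let $S(\{\overline{z_v},z_{v+1}\}):=\{v\}$, and $S(K):=\emptyset$ for the other clauses. We denote the result by $F(G)$. In its normal form, the clause containing $\overline{z_v},z_{v+1}$ contains $\overline{y_w}$ iff $w$ is reachable from $v$.

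For $k\ge4$, first replace the clause $Z=\{z_1,\dots,z_N\}$ of $\mathcal F_N$ by the clauses $Z\cup K$ for $K\in\mathcal B_{k-2}$, using new variables. Together they are equivalent to $Z$. Each is needed, as one sees by combining satisfying assignments of $\mathcal F_N\setminus\{Z\}$ and $\mathcal B_{k-2}\setminus\{K\}$. So we obtain a nonsingular MU $H$ of deficiency $k-1$, and proceed as before.

For Part 2 let $A,B$ be the matrices. The digraph has vertices $1,\dots,N,1',\dots,N'$, with an arc $u\to w'$ iff $B_{uw}=1$. Let $H=\{K_1,K_2,\dots\}$ consist of all $2^r$ clauses of length $r$ over $r:=\lceil\log_2(p+1)\rceil\ge2$ variables. This is a nonsingular MU.

Put $S(K_i):=\{u:A_{iu}=1\}$ for $i\le p$, let $S(K_{p+1})$ contain all vertices, and let the other sets be empty. For $i\le p$ we have $w'\in\rho(K_i)$ iff the product has a $1$ at position $(i,w)$. ∎

The construction also gives two unconditional bounds. The first shows that in [12, Theorem 4.4] it is not enough to bound the clause-lengths and degrees of the input. The second shows that no order of steps makes the direct algorithm subcubic.

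**Corollary 5.3.** *For every $N\ge2$ there are MUs of deficiency three as follows.*

1. *One has clause-lengths at most $3$, literal degrees at most $2$, and $\ell=O(N)$, while its only normal form has length at least $N^2/2$.*
2. *One has $O(N)$ variables and clauses, while in every run, scanning the main clause once per side clause takes at least $N^3$ operations in total.*

*Proof.* For Part 1 take $F(G)$ for the path $G=1\to2\to\dots\to N$. All degrees are at most two, and the normal form has the stated length. Only the three clauses $\{y_1,\dots,y_N\}$, $\{z_1,\dots,z_N\}$ and $\{\overline{z_1},\dots,\overline{z_N}\}$ can be too long. Split each of them, say $\{a_1,\dots,a_N\}$, into a chain
$$\{a_1,\overline{h_1}\},\ \{h_1,a_2,\overline{h_2}\},\ \dots,\ \{h_{N-1},a_N\}.$$
The result is an MU of deficiency three.

The positive $g$- and $h$-literals form a pivot set. It is rigid, because each $a_i$ also occurs in a root from which no chain is reachable, and nothing has changed for the $\overline{y_v}$. The unfoldings of the roots are as before, and hence so is the normal form.

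For Part 2 let $G$ consist of all arcs from a set $J$ to a disjoint set $J'$, both of size $N$. Take $H=\mathcal F_N$ and $S(K)=J$ for all $K$. When $g_u$ with $u\in J$ is eliminated, there are $N+2$ side clauses. The main clause contains $\overline{g_w}$ or $\overline{y_w}$ for each $w\in J'$. Every run has $N$ such steps. ∎

### 5.2 Problems with short answers

The quadratic bound does not depend on having to write down the result. We first apply the reduction of [5] for counting reachable vertices.

**Corollary 5.4.** *Assuming CNF-SETH, the length of the normal form cannot be computed in time $O(\ell^{2-\varepsilon})$, even for MUs of deficiency three with only one normal form.*

*Proof.* Given $A,B\subseteq\{0,1\}^t$, let $G$ have the three layers $A$, $\{1,\dots,t\}$ and $B$, with arcs $a\to j$ for $a_j=1$ and $j\to b$ for $b_j=1$. Suppose $G$ has $N$ vertices and $m$ arcs, and let $\nu$ be the number of non-orthogonal pairs in $A\times B$. Then $F(G)$ has length $O((|A|+|B|)t)$, and its normal form has length $7N+(N+m+\nu)$. This determines $\nu$. ∎

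For the checked reduction even one bit is hard. We use the familiar view of orthogonality as set inclusion (see [6]), and complete the sets to an MU.

**Theorem 5.5.** *From non-empty $A,B\subseteq\{0,1\}^t$, $t\ge1$, one can construct in time $O((|A|+|B|)t)$ a clause-set $F$ with the following property: $F$ is an MU if there is no orthogonal pair, and otherwise every run on $F$ fails. Assuming CNF-SETH, these two cases thus cannot be distinguished in time $O(\ell^{2-\varepsilon})$.*

*Proof.* Take variables $y_0$ and $y_j,y_j',y_j''$ for $1\le j\le t$. Let $\gamma$ be the set of all of them except $y_0$, and put
$$\begin{aligned}
\alpha(a)&:=\{y_0,y_1',\dots,y_t'\}\cup\{y_j:a_j=0\}\cup\{y_j'':a_j=1\},\\
\beta(b)&:=\{y_0\}\cup\{y_j:b_j=1\}\cup\{y_j':b_j=0\}.
\end{aligned}$$
Let $\mathcal T:=\{\gamma\}\cup\alpha(A)\cup\beta(B)$. The sets $\alpha(a)$ have size $2t+1$, the sets $\beta(b)$ have size $t+1$, and $\gamma$ is incomparable with all of them. So the only proper inclusions in $\mathcal T$ are $\beta(b)\subset\alpha(a)$, and these hold exactly for the orthogonal pairs.

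With new variables $f_T$ define
$$F_0:=\mathcal T\cup\big\{\{\overline y,f_T\}:y\in T\in\mathcal T\big\}\cup\big\{\{\overline{f_T}:T\in\mathcal T\}\big\}.$$
Obtain $F_1$ by splitting each $\alpha(a)$ into $M_a:=\alpha(a)\cup\{g_a\}$ and $\{\overline{g_a}\}$. Obtain $F$ by replacing every clause $K\in F_1$ other than the $M_a$ with $K\cup\{e\}$ and $K\cup\{\overline e\}$, for one new variable $e$.

The clause-set $F_0$ is unsatisfiable, since its first two groups force all $f_T$. Suppose there is no orthogonal pair. Setting exactly $f_T$ and the variables of $T$ to false falsifies only the clause $T$. If one $y\in T$ is then switched to true, only $\{\overline y,f_T\}$ is falsified. Setting everything true falsifies only the last clause. So $F_0$ is an MU, and hence so is $F_1$.

Now $F$ is equivalent to $F_1$. An assignment falsifying only a replaced clause $K$ extends to one falsifying only a prescribed copy of $K$. So $F$ is an MU.

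Suppose instead that $a,b$ are orthogonal. The positive $g$-literals form a rigid pivot set, since every free literal occurs in two roots. By Lemma 4.3, a run which does not fail eliminates exactly the $g$-variables. When it comes to $g_a$, the clauses $M_a$, $D=\{\overline{g_a},e\}$, $\{\overline{g_a},\overline e\}$ and $E=\beta(b)\cup\{e\}$ are still unchanged. So $M_a$ is the main clause, and $D\setminus M_a^+=\{e\}=E\setminus M_a^+$. This step fails. ∎

## 6 Matching upper bounds

We assume $n\geq1$. All algorithms begin by *merging*: while some $x$ and $\overline x$ both have degree one, replace their two clauses by the resolvent, and stop if this produces a clash. Here the clauses are kept as a list, and Condition (iii) is not tested. Merging does not increase $\ell$.

**Lemma 6.1.** *Merging can be done in time $\tilde O(\ell)$.*

*Proof.* We use the standard small-into-large technique. Store each clause in a balanced search tree. For each literal maintain its degree and the sum of the indices of the clauses containing it. When the degree is one, this sum identifies the clause. Keep a queue of the variables with both degrees one.

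The *mass* of a clause is the total length of the input clauses merged into it. Always insert the literals of the clause of smaller mass into the other clause. One insertion, with the clash test and all updates, costs $O(\log\ell)$. Charge the insertions to the input occurrences making up the smaller mass. That mass at least doubles, so each occurrence is charged $O(\log\ell)$ times. ∎

### 6.1 Minimally unsatisfiable inputs

**Theorem 6.2.** *A normal form $F'$ of an MU can be computed deterministically in each of the following ways:*

1. *in time $\tilde O(nc)$, plus one transitive closure of an acyclic digraph with at most $c+2n$ vertices and $\ell$ arcs;*
2. *in time $\tilde O(nc)$, plus $O(\log(2n))$ Boolean products of a $c\times n$ with an $n\times n$ matrix;*
3. *in time $\tilde O(\ell)+O(\min(\Delta,\lambda)\,\ell)$, where $\Delta$ is the maximal literal degree and $\lambda$ the maximal clause-length of $F'$.*

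*Proof.* On an MU every merge is a successful step, and afterwards the clause-set is prepared. Choose a full pivot set $X$. No run fails, so by Lemma 4.4 the digraph $\Gamma$ is acyclic, and the unfoldings of the roots form a normal form.

Extend $\Gamma$ to $\Gamma^+$ by adding the free literals as vertices, with arcs $C\to y$ for $y\in C$. The unfoldings can be read off the transitive closure of $\Gamma^+$, which gives Part 1.

For Part 2 note that $|X|\le\min(n,c)$. Compute the reachability matrix $T$ among the clauses $M_x$ by repeated squaring. Let $A$ record the arcs from all clauses to the $M_x$, and let $L$ record the free literals of the $M_x$. Then $C^*$ consists of the free literals of $C$ together with row $C$ of $ATL$.

For Part 3 we interleave two methods, and stop when one of them finishes.

- Delete the clauses from which no free literal is reachable, and search forwards from every root. All roots visiting a given vertex share a literal in their unfoldings. So each arc is scanned at most $\Delta$ times.
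- Search backwards from every free literal. A clause $C$ is visited $|C^*|$ times. It is reachable from some root $R$, so $|C^*|\le|R^*|\le\lambda$. Each arc is thus scanned at most $\max(1,\lambda)$ times. ∎

Parts 1 and 2 are the converses of the two parts of Theorem 5.2. Up to logarithmic factors, their overhead is at most the size of the matrices to be computed. Part 3 shows that for MUs it suffices to bound one of the two quantities of [12, Theorem 4.4], and only in the result, if logarithmic factors are allowed. For deficiency at most two we have $\Delta\le2$ by Subsection 2.1, and so the threshold in Theorem 5.2 is sharp:

**Corollary 6.3.** *A normal form of an MU of deficiency at most two can be computed in time $\tilde O(\ell)$.*

### 6.2 Arbitrary inputs

**Theorem 6.4.** *Let $q:=\min(n,c)$. For an arbitrary clause-set, the outcome of some run can be computed by an always correct randomised algorithm in expected time $\tilde O(nc\,q^{\omega-2+\varepsilon})$. It can also be computed in expected time $\tilde O(c\ell)$.*

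*Proof.* We compare sets by standard random fingerprints. Give each literal an independent uniform weight from $\{1,\dots,4c^3\}$, and let $r(L)$ be the total weight of a set $L$. Two different sets have equal weight with probability at most $1/(4c^3)$.

Each algorithm below has to test at most $2c^3$ pairs of sets, which do not depend on the weights, and returns FAIL if some pair is equal. At the first pair of equal weight we compare the two sets directly. If they differ, we restart with new weights. A restart has probability at most $1/2$, and no wrong answer is possible.

*Checking the merges.* Apply Lemma 6.1. Let $C_i,D_i$ be the main and the side clause of the $i$-th merge; there are at most $q$ merges. At most $2c$ clauses occur altogether. We record each of them, with the period during which it is present, in total time $O(nc)$.

Until (ii) or (iii) first holds, the merges are successful steps. So we may return FAIL if a clash arose, or if $D_i\setminus C_i^+=E\setminus C_i^+$ for some third clause $E$ present at time $i$. The required weights are
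$$r(E\setminus C_i^+)=\sum_y r(y)\,[y\in E]\cdot[y\notin C_i^+].$$
They are entries of the product of a $2c\times2n$ with a $2n\times q$ integer matrix. Alternatively they can be computed directly, in time $O(\ell)$ for each $i$.

Suppose all merges succeed. If now some literal of degree one has a complement of degree zero, return FAIL. Otherwise the clause-set is prepared, and we choose a full pivot set $X$. If $\Gamma$ has a cycle, return FAIL, as justified by Lemma 4.4.

*The first bound.* Compute reachability and all unfoldings as in Theorem 6.2, Part 2, and test Condition (b) of Lemma 4.4. One further integer product gives $r(R^*\setminus M_x^*)$ for all roots $R$ and all $x\in X$.

For each $x$, sort the roots by this weight, and look for a root which reaches $M_x$ and shares its weight with another root. This tests (c). Following Lemma 4.4, we return FAIL if (b) or (c) holds, and the unfoldings of the roots otherwise. Each product used splits into $O(nc/q^2)$ products of $q\times q$ matrices, which gives the bound.

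*The second bound.* Perform the steps for $X$ in a topological order of $\Gamma$. When the turn of $x$ comes, every remaining $M_z$ is unchanged, because its out-neighbours come later. In particular all side clauses are roots. As in the proof of Lemma 4.4, only roots can take part in (iii).

Keep the roots as incidence vectors, together with their weights. For one root $R$, testing (ii), computing $r(R\setminus M_x^+)$ and performing the update cost $O(|M_x|)$. Condition (iii) is tested by sorting. Since $\sum_x|M_x|\le\ell$, the total time is $\tilde O(c\ell)$. By Lemma 4.4, Part 1, Condition (i) never holds, and the run is complete if all steps succeed. ∎

As $c\le\ell+1$, the second bound is $\tilde O(\ell^2)$. By Corollary 5.3 this is optimal in terms of $\ell$, up to logarithmic factors.

**Question 6.5.** Can the first bound of Theorem 6.4 be achieved deterministically, or with Boolean products only? Randomness and integer products are used just for Condition (iii).

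## 7 MUSs of 2-CNFs with unit-clauses

Let $F$ be a 2-CNF without the empty clause, and let $U:=\{x:\{x\}\in F\}$. Its implication digraph has arcs $\overline x\to y$ and $\overline y\to x$ for each clause $\{x,y\}$, and the *unit arc* $\overline x\to x$ for each $x\in U$. A path is *regular* if its vertices have no clash. We use two results of [12].

- For different $x,y\in U$, some MUS contains $\{x\}$ and $\{y\}$ iff there is a regular path from $x$ to $\overline y$ [12, Corollary 6.2, using [9]].
- For $x\in U$, some MUS contains $\{x\}$ iff there is a path from $x$ to $\overline x$ [12, Corollary 6.5].

In both cases the path and the MUS are found in linear time. Trying all candidates, [12] obtains time $O(|U|^2\ell)$ for two unit-clauses, and $O(|U|\ell)$ for at least one or exactly one.

In *pair reachability* we are given a digraph and a list of pairs $(s_i,t_i)$, and ask whether some $t_i$ is reachable from $s_i$.

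**Theorem 7.1.** *For 2-CNFs without the empty clause:*

1. *An MUS with at least one unit-clause can be found, if there is one, in time $O(\ell)$.*
2. *The same holds for an MUS with two unit-clauses.*
3. *Deciding whether some MUS has exactly one unit-clause is equivalent to pair reachability under linear-time reductions.*

*Proof.* For Part 1, one search from the set $U$ decides whether there is a path from some $x\in U$ to some $\overline y$ with $y\in U$. If not, no $x\in U$ reaches $\overline x$. If so, then this path, the arc $\overline y\to y$, and the contraposition of the path together lead from $x$ to $\overline x$.

For Part 2 take new variables $a,b$. Replace the unit-clauses by $\{a\}$, $\{b\}$, and the clauses $\{\overline a,x\},\{\overline b,x\}$ for $x\in U$. A regular path from $a$ to $\overline b$ avoids $\overline a$ and $b$. So its interior is a regular path for $F$ from some $x\in U$ to some $\overline y$ with $y\in U$, and regularity forces $x\ne y$. Conversely every such path avoids the unit arcs, and extends to a regular path from $a$ to $\overline b$. One linear-time search therefore suffices.

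For Part 3, delete all unit-clauses except $\{x\}$ and apply the second result above. It shows that an MUS with sole unit-clause $\{x\}$ exists iff $\overline x$ is reachable from $x$ without unit arcs. Over all $x\in U$ this is an instance of pair reachability.

Conversely, given an instance, take the clauses $\{\overline{g_v},g_w\}$ for the arcs $v\to w$, and $\{x_i\},\{\overline{x_i},g_{s_i}\},\{\overline{x_i},\overline{g_{t_i}}\}$ for the pairs. Without unit arcs, the $x_j$ are sources and the $\overline{x_j}$ are sinks. The $g$-literals induce disjoint copies of the digraph and of its reverse. So $x_i$ reaches $\overline{x_i}$ iff $s_i$ reaches $t_i$. ∎

Triangle detection reduces to pair reachability in linear time. Take four copies of the vertex set, join consecutive copies along the edges, and pair the first copy of each vertex with its last. With colour-coding [3], the analogous layered digraph detects directed cycles of any fixed length $k$.

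So time $O(\ell^{2-\varepsilon})$ in Part 3 would give, for every $k$, a randomised $O(m^{2-\varepsilon})$ algorithm for $k$-cycles in digraphs with $m$ arcs. The $k$-cycle hypothesis [4] denies this. Under that hypothesis, the quadratic bound of [12] for exactly one unit-clause has the optimal exponent.

## 8 Summary and Outlook

On MUs, singular DP-reduction is equivalent to transitive closure (Theorems 5.2 and 6.2), and the full difficulty appears exactly when the deficiency reaches three. The checks of Definition 3.1 can be added within expected integer matrix multiplication time (Theorem 6.4). This answers [12, Question 4.3], up to the gap described in Question 6.5. For 2-CNFs, only the search for an MUS with exactly one unit-clause remains above linear time among the three searches of Section 7.

Our algorithms rely on the fact that, after merging, successful steps never create new singular literals. A SAT preprocessor would discard tautological and duplicate resolvents instead of failing, and then new singular literals can appear at any time. We do not know whether that unchecked reduction of arbitrary clause-sets can also be computed in matrix multiplication time.

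## A Example for the embedding

For $G=1\to2\to3$, the MU $F(G)$ has nine variables and twelve clauses:
$$\begin{aligned}
P:\quad&\{y_1,y_2,y_3\},\ \{\overline{y_1},y_2\},\ \{\overline{y_2},y_3\},\ \{\overline{y_3},y_1\};\\
M_v:\quad&\{g_1,\overline{y_1},\overline{g_2}\},\ \{g_2,\overline{y_2},\overline{g_3}\},\ \{g_3,\overline{y_3}\};\\
Q_K:\quad&\{z_1,z_2,z_3\},\ \{\overline{z_1},\overline{z_2},\overline{z_3}\},\ \{\overline{z_1},z_2,\overline{g_1}\},\ \{\overline{z_2},z_3,\overline{g_2}\},\ \{\overline{z_3},z_1,\overline{g_3}\}.
\end{aligned}$$
Every run removes the second line, and turns the last three clauses into
$$\{\overline{z_1},z_2,\overline{y_1},\overline{y_2},\overline{y_3}\},\quad\{\overline{z_2},z_3,\overline{y_2},\overline{y_3}\},\quad\{\overline{z_3},z_1,\overline{y_3}\}.$$
These list the vertices reachable from $1$, $2$ and $3$.
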